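\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weakly Convex Optimization under a SCAD Constraint Has Dimension-Free Complexity $\Theta(\epsilon^{-6})$ at the Worst Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Grimmer motivated their Fritz-John theory for weakly convex optimization with SCAD sparsity constraints, for which the Mangasarian--Fromovitz constraint qualification fails when the level $p$ is a multiple of three. We ask how many objective subgradients are needed to get near an $\epsilon$-KKT point under such a constraint. The objective is $1$-Lipschitz and $1$-weakly convex with initial gap at most one. The level is $p=3k-\delta$ with $0\le\delta<3$, and complexity is measured uniformly over $k$ and the dimension. At $\delta=0$, where the qualification fails, the answer is $\Theta(\epsilon^{-4})$. For $\delta\ge C\epsilon^4$ it is $\Theta(\delta^{-1/2}\epsilon^{-4})$, and its supremum over all $\delta$ is $\Theta(\epsilon^{-6})$. Thus a single, fully known constraint can raise the optimal exponent from four to six. The lower bounds hold for randomized methods and need $k$ polynomially large in $1/\epsilon$. A deterministic method with feasible queries attains them. For general black-box constraints, we also show that the $\sigma^{-3}\epsilon^{-4}$ KKT rate of Jia and Grimmer is optimal when the qualification constant satisfies $36\epsilon^2\le\sigma\le1/4$.
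\end{abstract}

\section{Introduction}

This paper studies nonsmooth, weakly convex minimization under a sparsity constraint,
\begin{equation}\label{main}
\begin{cases}
\min_{x\in\R^n} & f(x)\\
\mathrm{s.t.} & g(x):=\sum_{i=1}^n s(x_i)-p\le0,
\end{cases}
\qquad
s(t)=\begin{cases}2|t| & |t|\le1,\\ 3-(2-|t|)^2 & 1<|t|\le2,\\ 3 & |t|>2.\end{cases}
\end{equation}
Here $s$ is the SCAD penalty~\cite{FL}, scaled as in Jia and Grimmer~\cite{JG}. The constraint is known explicitly, and $f$ is seen through a first-order oracle. We always write the level as
\[
p=3k-\delta,\qquad k\in\{1,2,\dots\},\quad 0\le\delta<3.
\]

\paragraph{Stationarity and Constraint Qualification}
Problem~\eqref{main} is the running example of~\cite{JG}. That work reaches approximate Fritz-John (FJ) points of general weakly convex programs with $O(\epsilon^{-4})$ subgradients. It reaches approximate Karush--Kuhn--Tucker (KKT) points with $O(\sigma^{-3}\epsilon^{-4})$ subgradients if its subproblems satisfy the Mangasarian--Fromovitz Constraint Qualification (MFCQ) with margin $\sigma$. For~\eqref{main} with $n\ge k$ and $\delta\le1$, the margin is at most $2\sqrt\delta$. So the KKT guarantee grows at least like $\delta^{-3/2}$ and is void at $\delta=0$. The experiments in~\cite{JG} show multipliers spiking near these levels. This leaves open whether such levels are hard for one algorithm or for all of them.

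\paragraph{Oracle Complexity}
Without constraints, $O(\epsilon^{-4})$ subgradients suffice~\cite{DD,DG}, and Li and Pan~\cite{LP} recently proved this optimal. A method for~\eqref{main} may do unlimited computation with the constraint, so one might expect the same rate uniformly in $p$. We show that no such method exists.

\subsection{Contribution}
We normalize the Lipschitz constant, the weak convexity modulus and the initial gap to one, and we use the approximate KKT points of~\cite{JG}. All rates are dimension-free, meaning that they are worst cases over $k$ and $n$.

\paragraph{Exponent Six at the Worst Level}
Our main result, Theorem~\ref{thm:lower}, is an $\Omega(\delta^{-1/2}\epsilon^{-4})$ lower bound for $C\epsilon^4\le\delta\le1/4$. At the left end of this range it is $\Omega(\epsilon^{-6})$. It applies to randomized methods that start at a Slater point, may query infeasible points, and only need to come within distance one of an $\epsilon$-KKT point.

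\paragraph{Matching Rates with or without MFCQ}
Theorem~\ref{thm:upper} gives the rate $O(\epsilon^{-4})$ at $\delta=0$ and $O(\epsilon^{-4}\min\{\delta^{-1/2},\epsilon^{-2}\})$ for $\delta>0$. So the levels where MFCQ fails are among the easiest, and the hardest lie just below them. For $0<\delta<C\epsilon^4$ we only locate the complexity between $\epsilon^{-4}$ and $\epsilon^{-6}$.

\paragraph{The Limit for General Constraints}
The improvement from $\delta^{-3/2}$ to $\delta^{-1/2}$ does not extend to black-box constraints. Theorem~\ref{thm:blackbox} shows that $\sigma^{-3}\epsilon^{-4}$ is optimal there for $36\epsilon^2\le\sigma\le1/4$. This part is a short reduction to the unconstrained case.

\subsection{Related Work}

\paragraph{Weakly Convex and Sparse Constraints}
The proximal scheme of~\cite{JG} builds on Ma, Lin and Yang~\cite{MLY} and Boob, Deng and Lan~\cite{BDL}. Boob, Deng, Lan and Wang~\cite{BDLW} treat SCAD-type constraints directly. In our scaling their nonsmooth rate is $O(\epsilon^{-4})$, with a constant that depends on a multiplier bound justified through MFCQ. They also quantify how multipliers grow as MFCQ comes close to failing, which is the effect behind our Lemma~\ref{lem:geom}(a). Recent constrained lower bounds~\cite{BK,DY} concern other criteria, namely Goldstein stationarity and the Frank--Wolfe gap.

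\paragraph{Comparison with Davis, Drusvyatskiy and Shi~\cite{DDS}}
These authors analyze projected subgradient steps on $R$-proximally smooth sets~\cite{CSW}. Their Theorem~4.1 gives the rate $O((1+1/R)\epsilon^{-4})$ in expectation, and our upper bound is a deterministic variant of that argument. We add a value of $R$ for every SCAD level, including $\delta=0$, and a change of level that caps the cost at $\epsilon^{-6}$. Theorem~\ref{thm:lower} shows that their factor $1/R$ is necessary for $C\epsilon^2\le R\le1/2$, even with exact subgradients.

\paragraph{Comparison with Li and Pan~\cite{LP}}
Their lower bound is $\Omega(\rho\Delta\epsilon^{-4})$ for $1$-Lipschitz, $\rho$-weakly convex functions with gap $\Delta$, over a wide range of parameters. The SCAD boundary contains part of a sphere of radius $r=\sqrt\delta$. This supplies curvature $1/r$, but a Lipschitz function varies by only $O(r)$ on it. The two factors cancel, so placing an unconstrained instance there gives just $\epsilon^{-4}$. Our main new ingredient is a way to reuse the sphere $1/r$ times without creating an approximate KKT point along the way.

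Several tools are borrowed. Our basic block joins a tilted maximum in the style of~\cite{NY,DGz} to a smooth progress count, and it is monotone in every coordinate. These features appear in~\cite{LP}, and monotone chains with a flat region go back to~\cite{CDHS}. We cut off large queries radially as in~\cite{DGz}. The hiding argument follows~\cite{WS,CDHS}, with random coordinates in place of random rotations, since rotations do not preserve $g$.

\subsection{Vignette: Why the Hard Levels Lie Just Below Multiples of Three}
We first describe the geometry informally. Write $x=(2\cdot\mathbf 1-u,\,y)$ with $u\in\R^k$. Near $u=0$, $y=0$, the constraint is
\[
\|\max\{u,0\}\|^2\ \ge\ \delta+2\|y\|_1 .
\]
At $\delta=0$ the whole subspace $y=0$ is feasible. MFCQ fails at its points with $u\le0$, but the set is flat there and causes no difficulty. Once $\delta>0$, the $r$-neighborhood of the orthant $u\le0$ is removed. For $u\ge0$ the new boundary is the sphere $\|u\|=r$.

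On this sphere, $\|u\|^2/r$ is constant and has a bounded gradient. Adding a multiple of it convexifies a function of curvature $-1/r$ without changing the problem on the sphere. An admissible objective can therefore hide a task that costs $\epsilon^{-4}$ queries and lowers $f$ by only $r$. In our instance, finishing the task reveals a \emph{switch} coordinate that moves in the flat part of $s$. Moving it ends the task and starts another on fresh coordinates of the same sphere. A unit gap pays for about $1/r$ tasks.

\section{Preliminaries}

Norms are Euclidean. For a vector $v$, we set $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$, so that $v=v^++v^-$. The vector $v_S$ keeps the entries in $S$ and has zeros elsewhere. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex, and $\partial f$ is its Clarke subdifferential. The sum and finite maximum rules of convex analysis hold with equality for such functions. The next two definitions are from~\cite{JG}.

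\begin{definition}
A point $x$ with $g(x)\le0$ is an $\epsilon$-KKT point if some $\zeta\in\partial f(x)$, $\xi\in\partial g(x)$ and $\lambda\ge0$ satisfy $\|\zeta+\lambda\xi\|\le\epsilon$ and $\lambda|g(x)|\le\epsilon^2$.
\end{definition}

\begin{definition}
A feasible point is an $(\epsilon,\eta)$-KKT point if it lies within distance $\eta$ of an $\epsilon$-KKT point.
\end{definition}

\begin{assumption}\label{A}
The objective $f:\R^n\to\R$ is $1$-Lipschitz and $1$-weakly convex.
\end{assumption}

\begin{assumption}\label{B}
A feasible $x_0$ with $f(x_0)-\inf f\le1$ is given.
\end{assumption}

A query at any $x\in\R^n$ returns $f(x)$ and the whole set $\partial f(x)$. Our algorithm uses only one subgradient per query. Let $\Q(\epsilon,\delta)$ be the least $Q$ with the following property: for all $k$ and $n$, some randomized method makes at most $Q$ queries and returns an $(\epsilon,\epsilon)$-KKT point of~\eqref{main} with probability at least $1/2$ whenever Assumptions~\ref{A} and~\ref{B} hold.

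The function $s$ is $2$-weakly convex, and it is concave on $[0,\infty)$. Checking its three cases shows that every $\xi\in\partial s(t)$ satisfies
\begin{equation}\label{scad}
\xi^2/4\ \le\ 3-s(t)\ \le\ \big((2-|t|)^+\big)^2,\qquad\text{with equalities if }|t|\ge1.
\end{equation}
Let $C_p$ be the feasible set of~\eqref{main}, and put
\[
R=1\ \text{ if }\delta=0,\qquad R=\min\{1,\sqrt\delta\}\ \text{ if }\delta>0.
\]
Call $x$ \emph{singular} if $\delta=0$ and $x$ has exactly $k$ nonzero entries, each of magnitude at least two.

\begin{lemma}\label{lem:geom}
The following hold at every level.
\begin{enumerate}
\item[(a)] If $g(x)=0$ and $x$ is not singular, then $\|\xi\|\ge2R$ for all $\xi\in\partial g(x)$.
\item[(b)] Let $x\in C_p$ and $v=\lambda\xi$, where $\xi\in\partial g(x)$, $\lambda\ge0$ and $\lambda g(x)=0$. Then $\ip{v}{y-x}\le\frac{\|v\|}{2R}\|y-x\|^2$ for all $y\in C_p$.
\item[(c)] Every local minimizer over $C_p$ of a finite weakly convex function is a $0$-KKT point for that function.
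\item[(d)] If $0<\delta<\delta'\le1$, every point of $C_p$ is within distance $\sqrt{\delta'}$ of $C_{3k-\delta'}$.
\end{enumerate}
\end{lemma}

\section{Algorithms and Lower Bounds}

We state the upper bound, then the lower bounds, and then the lemmas used to build hard instances. The proofs are in Section~\ref{sec:analysis}. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

\subsection{A Restarted Projected Subgradient Method}
If $R\ge\epsilon^2$, let $X=C_p$ and $\bar x_0=x_0$. Otherwise let $X=C_{3k-\epsilon^4}\subseteq C_p$, and let $\bar x_0\in X$ be the point within distance $\epsilon^2$ of $x_0$ given by Lemma~\ref{lem:geom}(d). In both cases Lemma~\ref{lem:geom} applies to $X$ with the constant $\bar R=\max\{R,\epsilon^2\}$.

\begin{algorithm}
\caption{The Restarted Projected Subgradient Method}\label{alg}
\begin{algorithmic}
\STATE Set $x=\bar x_0$, $\alpha=\bar R\epsilon^2/32$ and $I=\lceil16/\epsilon^2\rceil$.
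\LOOP
\STATE Set $y_0=x$. For $0\le j<I$, take $\zeta_j\in\partial f(y_j)$ and $y_{j+1}\in\proj_X(y_j-\alpha\zeta_j)$.
\STATE If $f(y_j)\le f(x)-\alpha/2$ for some $j<I$, set $x=y_j$. Otherwise return $x$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$. Under Assumptions~\ref{A} and~\ref{B}, for every $p>0$ and $n$, Algorithm~\ref{alg} returns an $(\epsilon,\epsilon)$-KKT point of~\eqref{main} after at most
\[
\frac{2200}{\epsilon^4\max\{R,\epsilon^2\}}
\]
queries, all at feasible points.
\end{theorem}

\begin{remark}
The projections reduce to scalar root finding. If $\dist(y,X)<\bar R$, the proof of Lemma~\ref{lem:geom} gives the projection of $y$ a multiplier $\lambda<1/2$. The projection therefore minimizes the separable, strongly convex function $\frac12\|x-y\|^2+\lambda\sum_is(x_i)$. The constraint value at this minimizer is continuous and nonincreasing in $\lambda\in[0,1/2)$.
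\end{remark}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Suppose $0<10^{15}\epsilon^2\le\sqrt\delta\le1/2$ and $n\ge k\ge C\epsilon^{-24}$. There are a point $x_0$ with $g(x_0)<0$ and a distribution over objectives satisfying Assumptions~\ref{A} and~\ref{B} with the following property. If a randomized method makes fewer than
\[
\frac{c}{\sqrt\delta\,\epsilon^4}
\]
queries, then with probability at least $3/4$ its output is at distance more than one from every $\epsilon$-KKT point of~\eqref{main}.
\end{theorem}

The unconstrained bound also transfers to every $\delta$.

\begin{theorem}\label{thm:base}
For $0\le\delta<3$ and $0<\epsilon\le1/200$, we have $\Q(\epsilon,\delta)\ge c\epsilon^{-4}$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, these give the following.

\begin{corollary}
For all sufficiently small $\epsilon$, with absolute implied constants,
\[
\Q(\epsilon,\delta)=\begin{cases}\Theta(\epsilon^{-4}) & \delta=0,\\ \Theta(\delta^{-1/2}\epsilon^{-4}) & 10^{30}\epsilon^4\le\delta<3,\end{cases}
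\qquad\text{and}\qquad \sup_{0\le\delta<3}\Q(\epsilon,\delta)=\Theta(\epsilon^{-6}).
\]
\end{corollary}

Now let $g$ be a general constraint that is also seen through an oracle. With $\rho=1$ and $\hat\rho=2$, the subproblem of~\cite{JG} centered at $\bar x$ has the constraint $\bar g=g+\|\cdot-\bar x\|^2\le0$. It satisfies \emph{$\sigma$-strong MFCQ} if, wherever $\bar g(x)=0$, some unit vector $v$ has $\ip{\xi}{v}\le-\sigma$ for all $\xi\in\partial\bar g(x)$. The analysis in~\cite{JG} uses this condition at feasible centers.

\begin{theorem}\label{thm:blackbox}
Let $0<\epsilon\le1/200$ and $36\epsilon^2\le\sigma\le1/4$. In sufficiently high dimension there is a distribution over pairs $(f,g)$ with these properties. Both functions are $1$-Lipschitz, $1$-weakly convex, bounded below by $-1$ and zero at the origin. Every subproblem with a feasible center satisfies $\sigma$-strong MFCQ. A randomized method that makes fewer than $c\sigma^{-3}\epsilon^{-4}$ queries to $g$ returns an $(\epsilon,\epsilon)$-KKT point with probability at most $1/4$.
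\end{theorem}

On this class, \cite[Theorem~3.3]{JG} gives $O(\sigma^{-3}\epsilon^{-4})$, so both of its exponents are optimal.

\subsection{Components of the Hard Instances}
Let $\chi$ and $\phi$ be the $C^1$ functions with $\chi(0)=1$ and $\phi(0)=0$ whose derivatives interpolate linearly between the values
\begin{align*}
&\chi'=0\ \text{ on }(-\infty,1]\cup[2,\infty), &&\chi'(3/2)=-2,\\
&\phi'=0\ \text{ on }[-\tfrac12,\tfrac12]\cup[3,\infty), &&\phi'=3\ \text{ on }(-\infty,-1]\cup[1,2].
\end{align*}
Then $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Also $\phi=0$ on $[-\frac12,\frac12]$, $\phi(2)=15/4$, and $\phi\le\phi+\chi\le21/4$. Each of $\phi$ and $\phi\pm\chi$ has a $6$-Lipschitz derivative. That derivative takes values in $[0,5]$ and is at least one on $(-\infty,-1]\cup[1,2]$.

For positive integers $N$ and $K\le N^2$, define the \emph{block} $B=\max_{j\le K}B_j$ on $\R^K$ by
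\begin{equation}\label{block}
B_j(a)=-a_j-\frac1N\sum_{l<j}\chi(a_l)-\frac1N\sum_{l=1}^K\phi(a_l).
\end{equation}

\begin{lemma}\label{lem:block}
The block has $B(0)=0$ and the following properties.
\begin{enumerate}
\item[(a)] Each $B_j$ is a sum of nonincreasing, $(6/N)$-weakly convex univariate functions, and $\|\nabla B_j\|\le4$.
\item[(b)] If $B(a)>-3K/N$ and $\zeta\in\partial B(a)$, then $\|\zeta\|\ge(2N)^{-1/2}$, and $\zeta_l=0$ whenever $a_l\ge3$.
\item[(c)] If $|a_l|<1/(2N)$ for all $l\ge j$, then $B(a)=B(a_1,\dots,a_j,0,\dots,0)\ge-6j/N$.
\item[(d)] If $B(a)\le-3K/N$, then $\sum_l\phi(a_l)\ge3K-2N$.
\end{enumerate}
\end{lemma}

Our random functions have the form $F(w)=\Psi(w;w_{\pi_1},\dots,w_{\pi_L})$ with $\Psi$ fixed. The coordinates are split into disjoint pools of size at least $m$. Each hidden index $\pi_i$ is drawn from a prescribed pool, uniformly and without replacement. The hidden variables $w_{\pi_i}$ are divided into groups $1,2,\dots$. The \emph{truncation} $F^\ell$ replaces the hidden variables of all groups after $\ell$ by zero and leaves the first argument of $\Psi$ unchanged. Given $N$ and $D$, call $w$ \emph{$\ell$-quiet} if either $\|w\|>D$ or all hidden variables in groups $\ell,\ell+1,\dots$ have magnitude less than $1/(2N)$.

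\begin{lemma}\label{lem:hide}
Suppose $F=F^\ell$ at all $\ell$-quiet points, for every $\pi$ and every $\ell<G$. Suppose also that $m\ge2L+32GLN^2D^2$. If a randomized method makes fewer than $G$ queries to $F$, its output is $G$-quiet with probability at least $3/4$.
\end{lemma}

A single block gives the bound of Li and Pan~\cite{LP} in the form needed for Theorems~\ref{thm:base} and~\ref{thm:blackbox}. We include its proof because we use the distance estimate.

\begin{lemma}\label{lem:free}
Let $0<\gamma\le1$ and $0<\tau\le\sqrt\gamma/100$. In every dimension exceeding a fixed polynomial in $1/\tau$, there is a distribution over $\frac12$-Lipschitz, $1$-weakly convex functions $\psi>-\gamma$ with $\psi(0)=0$ and the following property. After fewer than $c\gamma\tau^{-4}$ queries, the output of any randomized method is, with probability at least $3/4$, at distance at least $\sqrt\gamma/5$ from $\{x:\dist(0,\partial\psi(x))\le\tau\}$.
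\end{lemma}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}
We have $f(\bar x_0)-\inf f\le2$, and each restart lowers $f$ by at least $\alpha/2$. So there are at most $1+4/\alpha\le129/(\bar R\epsilon^2)$ rounds of at most $17/\epsilon^2$ queries each. This gives the stated count.

Consider the last round. Put $\hat\rho=8/\bar R$, so that $\alpha\hat\rho=\epsilon^2/4$. Let $\hat x$ minimize $f+\frac{\hat\rho}2\|\cdot-x\|^2$ over $X$, and set $d_j=\|y_j-\hat x\|^2$. The vector $v=y_j-\alpha\zeta_j-y_{j+1}$ has norm at most $\alpha$. By Lemma~\ref{lem:geom}(c) it has the form required in part (b) at $y_{j+1}$. Part (b) and weak convexity then give
\[
(1-\alpha/\bar R)\,d_{j+1}\le\|y_j-\alpha\zeta_j-\hat x\|^2\le(1+\alpha)d_j-2\alpha\big(f(y_j)-f(\hat x)\big)+\alpha^2 .
\]
No restart occurred, so $f(y_j)-f(\hat x)>\hat\rho d_0/2-\alpha/2$ for all $j<I$. Suppose that $d_0>\epsilon^2/\hat\rho^2=4\alpha/\hat\rho$. Whenever $d_j\le d_0$, we get
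\[
(1-\alpha/\bar R)(d_{j+1}-d_j)<\alpha(1+1/\bar R)d_0-\alpha\hat\rho d_0+2\alpha^2\le-\frac{\alpha\hat\rho d_0}{4}=-\frac{\epsilon^2d_0}{16}.
\]
Since $0<1-\alpha/\bar R<1$, induction yields $d_I<0$, which is impossible. Hence $\|\hat x-x\|\le\epsilon/\hat\rho\le\epsilon$.

Lemma~\ref{lem:geom}(c) at $\hat x$ gives $\|\zeta+\lambda\xi\|=\hat\rho\|\hat x-x\|\le\epsilon$, with exact complementarity for $X$. This finishes the proof if $X=C_p$ or $\lambda=0$. Otherwise $|g(\hat x)|\le\epsilon^4$, and $\|\xi\|\ge2\epsilon^2$ by part (a). Then $\lambda\le(1+\epsilon)/(2\epsilon^2)\le\epsilon^{-2}$, so $\lambda|g(\hat x)|\le\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction}
Set
\[
r=\sqrt\delta,\quad N=\lfloor(2\cdot10^7\epsilon)^{-2}\rfloor,\quad K=N^2,\quad T=\lceil1/r\rceil,\quad \Lambda=100N\sqrt T,\quad h=\frac r{5N},\quad \bar\epsilon=1000\epsilon.
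\]
The hypothesis gives $N\ge5$, $T\le N$ and $1\le rT\le2$. Since $\bar\epsilon\le1/(20000\sqrt N)$, we also have
\begin{equation}\label{slopes}
N/\Lambda\ge200\bar\epsilon,\qquad (2N)^{-1/2}\ge200\bar\epsilon .
\end{equation}
We use the coordinates $w_i=(x_i-2)/h$ for $i\le k$. Split $\{1,\dots,k\}$ into pools $U$ and $V$ of size at least $\lfloor k/2\rfloor$. Draw hidden indices $i(t,j)\in U$ and $i(t)\in V$ for $t\le T$ and $j\le K$. Stage $t$ has block variables $a^t\in\R^K$ and a switch $z_t$, given by
\[
a^t_j=-w_{i(t,j)},\qquad z_t=w_{i(t)}/\Lambda .
\]
Put $\hat w=w^-+w_U^+$ and $\varrho=\|\hat w\|$. The function $\varrho$ is the distance from $w$ to the cone $\{w_U=0,\ w_V\ge0\}$. It is therefore convex, with gradient $\hat w/\varrho$ wherever it is positive.

The \emph{pieces} are the floor $P_0=-2N$ and, for each stage $t$, the block pieces $P_{t,j}$ and the link $P_t$:
\begin{align*}
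P_{t,j}&=B_j(a^t)+2N-100N\big(1-\chi(z_t)\big)-100N\sum_{l<t}\chi(z_l),\\
P_t&=-Nz_t-100N\sum_{l<t}\chi(z_l).
\end{align*}
Let $H$ be the maximum of all the pieces and of $8(\varrho-11N)$. Let $\Phi=100N\sum_t\phi(z_t)$. Let $q(\varrho)=3\varrho^2/N$ for $\varrho\le24N$, continued linearly with slope $144$. With $\mathcal K=\R^k_+\times\{0\}\subseteq\R^n$, define
\begin{align}
F(w)&=\max\big\{q(\varrho)+H-\Phi,\ \ 200(\|w\|-700NT)\big\},\label{F}\\
f(x)&=10^{-3}\,h\,F(w)+\tfrac12\dist(x,\mathcal K).\label{f}
\end{align}
The starting point has first entry $2-2r$, then $k-1$ entries equal to $2$, and then zeros. Thus $g(x_0)=-3\delta<0$, and $\|w\|=10N$ at $x_0$.

\paragraph{Regularity}
We record two facts about the pieces.

\emph{Fact 1.} Every piece is at most $4\varrho+2N$, because $B_j(a^t)\le4\|a^t\|\le4\varrho$ and $-Nz_t\le\varrho$. Hence $H=8(\varrho-11N)$ when $\varrho>23N$. Call a piece of stage $t$ \emph{off} if $\chi(z_l)=1$ for some $l<t$, or if it is a block piece and $\chi(z_t)=0$. An off piece is at most $4\varrho-98N$, so it lies strictly below the floor when $\varrho\le23N$. All of this remains true if some hidden variables are replaced by zero.

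\emph{Fact 2.} For every piece $P$, the gradient $\nabla_w(P-\Phi)$ is nonnegative on $U$, nonpositive on $V$, and has norm at most $7$. Its entry $i(l)$ is at most $-1/\sqrt T$ if $z_l\in[1,2]$. Indeed, the $U$ part is covered by Lemma~\ref{lem:block}(a) and has norm at most $4$. The derivative in $z_l$ is one of $-100N\phi'$, $-100N(\phi'\pm\chi')$ and $-N-100N\phi'$, so entry $i(l)$ lies in $[-5/\sqrt T,0]$. Similarly, $\|\nabla\Phi\|\le3$.

It follows that $q(\varrho)+H-\Phi$ is $155$-Lipschitz, and its value at $w=0$ is $2N$. The same holds for its truncations. Hence $F$ is $200$-Lipschitz, and
\begin{equation}\label{far}
\text{the second term of~\eqref{F} is strictly larger than the first if }\|w\|\ge4000NT.
\end{equation}
Also $F\ge-2N-525NT\ge-530NT$.

Next we check that $F+\|w\|^2/(2NT)$ is convex. In each switch coordinate, the curvature of $P-\Phi$ and of $-\Phi$ is at least $-600N/\Lambda^2\ge-1/(NT)$. On the open set $\{\varrho<24N\}$ we have $q(\varrho)=\frac3N(\|w_U\|^2+\|w_V^-\|^2)$. This offsets the curvature $-6/N$ in the block coordinates. So on this set each $q(\varrho)+P-\Phi+\|w\|^2/(2NT)$ is a sum of convex univariate functions. On the open set $\{\varrho>23N\}$ the pieces do not affect $F$, by Fact~1. The two remaining branches, $q(\varrho)+8(\varrho-11N)-\Phi$ and the radial term, are $1/(NT)$-weakly convex everywhere. Thus $F+\|w\|^2/(2NT)$ is locally convex, hence convex.

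Consequently $f$ is $0.7$-Lipschitz, and its weak convexity modulus is at most $10^{-3}/(hNT)=0.005/(rT)\le1$. Its gap at $x_0$ is at most $10^{-3}h(1552N+530NT)\le0.42\,rT\le1$. So Assumptions~\ref{A} and~\ref{B} hold.

\paragraph{The late switches stay hidden}
Let $J=\lfloor K/6\rfloor$ and $D=5000NT$. For $j<J$, group $(t,j)$ consists of $a^t_j$ alone. Group $(t,J)$ consists of $a^t_J,\dots,a^t_K$ and $z_t$. Number the groups in lexicographic order.

Let $w$ be $(t,j)$-quiet. We show that truncation after $(t,j)$ does not change $F(w)$. If $\|w\|>D$, this follows from~\eqref{far}. Otherwise, both before and after truncation, $\phi(z_l)=0$ and $\chi(z_l)=1$ for all $l\ge t$. So $\Phi$ is unchanged, and by Fact~1 we may assume $\varrho\le23N$. The pieces of later stages are off, and those of earlier stages are unchanged. If $j=J$, the pieces of stage $t$ are unchanged too. If $j<J$, Lemma~\ref{lem:block}(c) shows that $B(a^t)$ is unchanged and that $B(a^t)+2N\ge N>N|z_t|$. So the largest piece of stage $t$ is a block piece in both cases, and its value is the same.

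Apply Lemma~\ref{lem:hide} with $G=J\lceil T/2\rceil$ and $L=T(K+1)$. It requires pools of size $O(N^{12})$, which $k\ge C\epsilon^{-24}$ provides. Also $G\ge N^2/(24r)\ge c/(r\epsilon^4)$, and one query to $F$ answers a query to $f$. Hence, with probability at least $3/4$, the output of a method making fewer than $G$ queries satisfies
\begin{equation}\label{output}
\|w\|>5000NT\qquad\text{or}\qquad |w_{i(t)}|<1\ \text{ for all }t\ge\lceil T/2\rceil .
\end{equation}

\paragraph{Location of the approximate KKT points}
We claim that every $\epsilon$-KKT point has
\begin{equation}\label{target}
\|w\|<4000NT\qquad\text{and}\qquad z_t>2\ \text{ for all }t.
\end{equation}
Fix such a point $x$ with certificate $(\zeta,\xi,\lambda)$.

\emph{Step 1: $x$ is close to the curved boundary.}
Suppose $x\notin\mathcal K$, and let $u$ be the gradient of $\dist(\cdot,\mathcal K)$ at $x$. It is a unit vector, and each nonzero $u_i$ has the sign of $x_i$. So $\ip\xi u\ge0$, while $\ip\zeta u\ge\frac12-\frac15>\epsilon$. This contradiction shows $x\in\mathcal K$.

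Put $\kappa=\sum_{i\le k}(3-s(x_i))=\delta-g(x)$. By~\eqref{scad}, $\delta\le\kappa\le h^2\|w^-\|^2$. Hence $\varrho\ge\|w^-\|\ge5N$ and $q'(\varrho)\ge30$. The first $k$ entries of $1000\zeta$ equal $\zeta_F+\nu$, where $\zeta_F\in\partial F(w)$ and $\nu\le0$ is supported on $\{i:x_i=0\}$. The vector $\zeta_F$ is a convex combination of active gradients of three types:
\[
\text{(I)}\ \ q'(\varrho)\frac{\hat w}\varrho+\nabla(P-\Phi),\qquad
\text{(II)}\ \ (q'(\varrho)+8)\frac{\hat w}\varrho-\nabla\Phi,\qquad
\text{(III)}\ \ 200\frac w{\|w\|}.
\]
Suppose $\kappa\ge2\delta$. Then $|g(x)|\ge\kappa/2$, so $\lambda\le2\epsilon^2/\kappa$. By~\eqref{scad}, the first $k$ entries of $1000\lambda\xi$ have norm at most $4000\epsilon^2/\sqrt\kappa\le1$. Take $u=\hat w/\varrho+w/\|w\|$. It has $\|u\|\le2$ and $\ip\nu u\ge0$. Its inner product with each of the three types is at least $30-14=16$. This gives $2\bar\epsilon\ge16-2$, a contradiction.

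So $\kappa<2\delta\le1/2$, which forces $x_i>1$ for all $i\le k$. Therefore $\nu=0$, $\kappa=h^2\|w^-\|^2$, and $\xi_i=-2hw_i^-$ for $i\le k$. For some $\theta\ge0$ we obtain
\begin{equation}\label{shell}
5N\le\|w^-\|<5\sqrt2N,\qquad \|\zeta_F-\theta w^-\|\le\bar\epsilon .
\end{equation}

\emph{Step 2: removal of types (II) and (III).}
Suppose $\varrho>10N$. Then~\eqref{shell} gives $\|w_U^+\|\ge\varrho/\sqrt2$ and $\|w^+\|\ge\|w\|/\sqrt2$. The vector $u=w_U^+/\|w_U^+\|+w^+/\|w^+\|$ is orthogonal to $w^-$ and has norm at most two. Its inner product with each type is at least $30/\sqrt2-14>7$. This contradicts~\eqref{shell}. So $\varrho\le10N$. Then $8(\varrho-11N)$ is below the floor, and type (II) is inactive.

Let $\omega$ be the weight of type (III), and suppose $\omega>0$. Since $F\ge-530NT$, we have $\|w\|\ge690NT$. Let $E$ consist of the indices $i\in V$ with $w_i>0$, except the switches with $z_t<3$. A link with $z_t\ge3$ is below the floor, so every active gradient of type (I) vanishes on $E$. Outside $E$, the vector $w$ has norm at most $\varrho+3\Lambda\sqrt T\le310NT$. Hence $\|w_E\|\ge\|w\|/2$, and restricting~\eqref{shell} to $E$ gives $100\omega\le\bar\epsilon$. This bound also holds when $\omega=0$.

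In particular $\omega<1$, so $\|w\|<4000NT$ by~\eqref{far}. We now drop the type (III) term, whose norm is at most $2\bar\epsilon$. Since $q'(\varrho)\hat w/\varrho=6\hat w/N$, we are left with
\begin{equation}\label{residual}
e:=Z+\mu w^-+b\,w_U^+,\qquad \|e\|\le3\bar\epsilon .
\end{equation}
Here $b=6(1-\omega)/N\ge0$, and $\mu=b-\theta$ may have either sign. The vector $Z$ is a nonnegative combination of the gradients $\nabla(P-\Phi)$ of active pieces, with total weight $1-\omega\ge0.9$. By Fact~2, $Z\ge0$ on $U$ and $Z\le0$ on $V$.

\emph{Step 3: only one stage is active.}
Every switch has $z_l\ge-\varrho/\Lambda>-1$. If $z_l\in[1,2]$, then $e_{i(l)}=Z_{i(l)}\le-0.9/\sqrt T<-3\bar\epsilon$, which is impossible. So each $z_l$ lies in $(-1,1)\cup(2,\infty)$.

Suppose~\eqref{target} fails, and let $t$ be the first stage with $z_t\in(-1,1)$. All later pieces and all earlier block pieces are off. All earlier links are below the floor. The floor is itself below $P_t=-Nz_t>-N$. Thus only pieces of stage $t$ are active, and these equal $B_j(a^t)+2N$ or $-Nz_t$. Let $\beta$ be the total weight of the block pieces in $Z$, and let $\gamma$ be the weight of the link. Then $\beta+\gamma\ge0.9$.

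If $\beta>0$, then $B(a^t)+2N\ge-Nz_t>-N$, so Lemma~\ref{lem:block}(b) applies to $a^t$. With~\eqref{slopes}, this gives
\begin{equation}\label{two}
\|Z_U\|\ge200\beta\bar\epsilon,\qquad |Z_{i(t)}|\ge\gamma N/\Lambda\ge200\gamma\bar\epsilon .
\end{equation}
It also shows that $Z_U$ is supported on the indices $i(t,j)$ with $a^t_j<3$.

\emph{Step 4: the multiplier cannot cancel $Z$.}
First suppose $\mu\ge0$. On $V$, both $Z$ and $\mu w^-$ are nonpositive. So $|Z_{i(t)}|\le3\bar\epsilon$, and~\eqref{two} gives $\gamma\le0.015$ and hence $\beta\ge1/2$. Let $S=\{i(t,j):0<a^t_j<3\}$. Then $\|w_S\|\le3\sqrt K=3N$, so by~\eqref{shell} the part of $w^-$ outside $S$ has norm at least $4N$. At each $i\notin S$ with $w_i<0$ we have $Z_i\le0$, and so $|e_i|\ge\mu|w_i|$. Therefore $4N\mu\le3\bar\epsilon$. On $U\setminus S$ we have $0\le Z_i\le|e_i|$, and on $S$ we have $Z_i=e_i+\mu|w_i|$. Hence $\|Z_U\|\le3\bar\epsilon+3N\mu<6\bar\epsilon$. But~\eqref{two} gives $\|Z_U\|\ge100\bar\epsilon$.

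Now suppose $\mu<0$. On $U$, all three terms of~\eqref{residual} are nonnegative. So $\|Z_U\|\le3\bar\epsilon$ and $|\mu|\,\|w_U^-\|\le3\bar\epsilon$. By~\eqref{two}, $\beta\le0.015$ and hence $\gamma\ge1/2$. The link is therefore active, which means $B(a^t)\le-2N-Nz_t<-N$. Since $B$ is nonincreasing and $4$-Lipschitz with $B(0)=0$,
\[
-N>B(a^t)\ge B\big((a^t)^+\big)\ge-4\|w_U^-\| .
\]
Thus $|\mu|\le12\bar\epsilon/N$, and $|Z_{i(t)}|\le3\bar\epsilon+|\mu|\cdot5\sqrt2N<88\bar\epsilon$. But~\eqref{two} gives $|Z_{i(t)}|\ge100\bar\epsilon$. Both cases are impossible, which proves~\eqref{target}.

\paragraph{Distance from the output}
In the $w$ coordinates, a point satisfying~\eqref{output} and a point satisfying~\eqref{target} are at distance at least
\[
\min\big\{1000NT,\ (2\Lambda-1)\sqrt{T/2}\big\}\ge100NT .
\]
In the $x$ coordinates this distance is at least $100NTh=20rT>1$. \qed

\subsection{Proof of Theorem~\ref{thm:base}}
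Let $n\ge k$ with $k$ large. Take $\psi$ on $\R^{k-2}$ from Lemma~\ref{lem:free} with $\gamma=1$ and $\tau=2\epsilon$. Set $f(x,y)=\psi(x)+\|y\|/2$, where $y$ holds the other coordinates, and start at the origin. Assumptions~\ref{A} and~\ref{B} hold.

An $\epsilon$-KKT point has $y=0$. Otherwise the inner product of $\zeta+\lambda\xi$ with $(0,y/\|y\|)$ would be at least $1/2$. With $\kappa=\sum_{i\le k-2}(3-s(x_i))$, we then have $|g|=6-\delta+\kappa\ge3+\kappa$. By~\eqref{scad}, the first $k-2$ entries of $\lambda\xi$ have norm at most $2\sqrt\kappa\,\epsilon^2/(3+\kappa)\le\epsilon^2$. Hence $\dist(0,\partial\psi(x))\le2\epsilon$. Since $\epsilon<1/5$, Lemma~\ref{lem:free} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
Take $\psi$ from Lemma~\ref{lem:free} with $\gamma=\sigma$ and $\tau=4\sigma\epsilon\le\sqrt\sigma/100$. Add a scalar variable $t$ and set
\[
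f(x,t)=\max\{t,-1\},\qquad g(x,t)=\max\{\psi(x)-2\sigma t,-1\}.
\]
The stated bounds on $f$ and $g$ are immediate.

Consider a subproblem with a feasible center. Increasing $t$ by $\sigma$ from the center shows that $\min\bar g\le-\sigma^2$. At a zero of $\bar g$, let $v$ be the unit direction to the minimizer of $\bar g$, and let $d$ be the distance to it. Since $\bar g$ is $1$-strongly convex, each subgradient $\xi$ there satisfies $\ip\xi v\le-\sigma^2/d-d/2\le-\sigma$. So $\sigma$-strong MFCQ holds.

Feasible points have $t>-1/2$, so $\nabla f=(0,1)$ there. At an $\epsilon$-KKT point, $\lambda\xi=\lambda'(\zeta_\psi,-2\sigma)$ for some $\lambda'\ge0$ and $\zeta_\psi\in\partial\psi(x)$. Thus $2\sigma\lambda'\ge1-\epsilon\ge1/2$ and $\lambda'\|\zeta_\psi\|\le\epsilon$, which give $\|\zeta_\psi\|\le\tau$. One query to $\psi$ answers a query to $g$, and $\sqrt\sigma/5>\epsilon$. Lemma~\ref{lem:free} now gives the lower bound $c\sigma(4\sigma\epsilon)^{-4}$. \qed

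\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:geom}}
(a) If some entry has $0<|x_i|\le1$, then $\|\xi\|\ge2$. Otherwise let $x$ have $k'$ nonzero entries. By~\eqref{scad},
\[
\|\xi\|^2\ge4\sum_{x_i\ne0}(3-s(x_i))=4\big(\delta+3(k'-k)\big).
\]
The sum is nonnegative, so $k'\ge k$. The right side is then at least $4R^2$ unless $\delta=0$ and $k'=k$. In that case the sum vanishes, so $x$ is singular.

(b) Assume $v\ne0$, so that $g(x)=0$. We may take $\|\xi\|\ge2R$. At a nonsingular point this is part (a). At a singular point, $\partial g(x)$ is $\{0\}$ on the support of $x$ and $[-2,2]$ in every other coordinate, so $\xi$ can be rescaled to norm two. Weak convexity of $g$ gives $\ip\xi{y-x}\le g(y)+\|y-x\|^2\le\|y-x\|^2$. Multiply this by $\lambda\le\|v\|/(2R)$.

(c) The Fritz-John rule for locally Lipschitz functions~\cite[Theorem~6.1.1]{Clarke} gives $\gamma_0\zeta+\gamma_1\xi=0$ and $\gamma_1g(x)=0$, with $\gamma_0,\gamma_1\ge0$ not both zero. If $x$ is not singular, part (a) forces $\gamma_0>0$. If $x$ is singular, the coordinate subspace on its support is feasible because $s\le3$. So some subgradient $\zeta$ of the objective is orthogonal to that subspace. The description of $\partial g(x)$ above then gives $-\zeta\in\frac{\|\zeta\|}2\partial g(x)$.

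(d) We may assume $3k-\delta'<\sum_is(x_i)<3k$, and it suffices to lower this sum by $\delta'$. If some entry has $1\le|x_i|\le2$, shrink its magnitude by $\sqrt{\delta'}$. By concavity, this saves at least $s(2)-s(2-\sqrt{\delta'})=\delta'$. Otherwise, since at most $k-1$ entries exceed two in magnitude, the entries below one contribute more than $3-\delta'\ge\delta'$. Shrink their $\ell_1$ norm by $\delta'/2\le\sqrt{\delta'}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:block}}
Clearly $B(0)=B_1(0)=0$. For (a), use
\[
-\partial_lB_j(a)=\mathbf 1_{l=j}+\tfrac1N\big(\phi'(a_l)+\mathbf 1_{l<j}\chi'(a_l)\big).
\]
The bracket is $6$-Lipschitz with values in $[0,3]$. So $\|\nabla B_j\|\le1+3\sqrt K/N\le4$.

For (b) and (d), put $A_j=a_j+\frac1N\sum_{l<j}\chi(a_l)$. The active indices are those that minimize $A_j$. If all $a_l\ge2$, then $\sum_l\phi(a_l)\ge15K/4$ and $B(a)<-3K/N$, so both statements hold. Otherwise the first $j$ with $a_j<2$ has $A_j<2$. Hence $B(a)>-2-\frac1N\sum_l\phi(a_l)$, which proves (d). Moreover, every active $j$ has $a_j\le A_j<2$. This proves the claim about the support in (b).

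Write $\zeta=\sum_j\omega_j\nabla B_j(a)$ with convex weights on the active indices. Two active indices $j<j'$ with $a_j,a_{j'}\in(-1,1)$ satisfy $a_j-a_{j'}\ge\chi(a_j)/N=1/N$. So there are at most $2N$ such indices. Let $\bar\omega$ be their total weight. Each of them has $|\zeta_j|\ge\omega_j$. Every other active index has $a_j\in(-\infty,-1]\cup[1,2]$, and hence $\zeta_j^2\ge(\omega_j+1/N)^2\ge4\omega_j/N$. By Cauchy--Schwarz,
\[
\|\zeta\|^2\ge\frac{\bar\omega^2}{2N}+\frac{4(1-\bar\omega)}N\ge\frac1{2N}.
\]

For (c), each $j'>j$ has $A_{j'}-A_j\ge a_{j'}-a_j+1/N>0$, and $\phi(a_l)=0$ for $l\ge j$. So on the set in question, $B=\max_{i\le j}B_i$, and this does not depend on $a_{j+1},\dots,a_K$. Finally, $B_j(a)\ge-\frac1{2N}-\frac{21(j-1)}{4N}\ge-\frac{6j}N$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hide}}
Fix the random seed of the method. We may assume that it queries $w^1,\dots,w^{G-1}$ and outputs $w^G$. Consider the modified run in which query $\ell$ is answered using $F^\ell$. In this run, $w^\ell$ depends only on the hidden indices of groups before $\ell$. Conditional on those indices, each remaining index is uniform on at least $m/2$ coordinates. If $\|w^\ell\|\le D$, at most $4N^2D^2$ entries of $w^\ell$ have magnitude $1/(2N)$ or more. So $w^\ell$ fails to be $\ell$-quiet with probability at most $8LN^2D^2/m\le1/(4G)$.

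Thus, with probability at least $3/4$, every $w^\ell$ is $\ell$-quiet. The $\ell$-quiet points form an open set, so $F$ and $F^\ell$ have the same values and subdifferentials there. On this event, induction shows that the true run equals the modified run. \qed

\subsubsection{Proof of Lemma~\ref{lem:free}}
Set $N=\lfloor(50\tau)^{-2}\rfloor\ge3/\gamma$ and $K=\lfloor\gamma N^2\rfloor$. Then $K\ge\max\{3N,\gamma N^2/2\}$. With hidden variables $a_j=w_{\pi_j}$ drawn from a single pool, define
\[
F(w)=\max\big\{B(a),\ -3K/N,\ 5(\|w\|-7\sqrt K)\big\},\qquad \psi(x)=\frac{F(Nx)}{10N}.
\]
The stated bounds on $\psi$ follow from Lemma~\ref{lem:block}(a).

Suppose $F(w)>-3K/N$. Any $e\in\partial F(w)$ has the form $(1-\omega)\zeta+5\omega w/\|w\|$ with $\omega\in[0,1]$, where a term of weight zero is omitted. Here $\zeta\le0$ is a block subgradient to which Lemma~\ref{lem:block}(b) applies. If $\omega>0$, then $\|w\|>6\sqrt K$. So the set $S=\{\pi_j:0<a_j<3\}$ has $\|w_S\|\le\|w\|/2$. Outside $S$ we have $\zeta_iw_i\ge0$, and hence $\|e\|\ge5\omega\sqrt3/2\ge4\omega$. In all cases, therefore,
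\[
(2N)^{-1/2}\le(1-\omega)(2N)^{-1/2}+\omega\le\|e\|+6\omega\le\tfrac52\|e\|.
\]
The corresponding subgradient $e/10$ of $\psi$ has norm at least $1/(40\sqrt N)>\tau$.

So every point with $\dist(0,\partial\psi)\le\tau$ has $F(w)=-3K/N$. There $\|w\|\le7\sqrt K$, and $\sum_l\phi(a_l)\ge2K$ by Lemma~\ref{lem:block}(d).

Apply Lemma~\ref{lem:hide} with singleton groups, $G=\lfloor K/6\rfloor\ge c\gamma\tau^{-4}$ and $D=36\sqrt K$. Its hypothesis holds by Lemma~\ref{lem:block}(c), and because the radial term exceeds $4\|w\|$ when $\|w\|>D$. A $G$-quiet output has $\|w\|>36\sqrt K$ or $\sum_l\phi(a_l)\le21G/4\le K$. This sum is $3\sqrt K$-Lipschitz, so the output is at distance at least $\sqrt K/3$ from the points above. In the $x$ coordinates the distance is at least $\sqrt K/(3N)\ge\sqrt\gamma/5$. \qed

\section{Conclusion and Future Directions}
Under a SCAD constraint, the failure of MFCQ does not itself make KKT points expensive. The cost comes from the curvature of the boundary at slightly smaller levels. There the dimension-free complexity reaches $\Theta(\epsilon^{-6})$, so the uniform $O(\epsilon^{-4})$ FJ rate of~\cite{JG} has no dimension-free KKT counterpart.

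Three questions remain. First, we have not determined the complexity for $0<\delta<10^{30}\epsilon^4$. In that range approximate complementarity caps the cost at $O(\epsilon^{-6})$, but our switches become too flat to rule out approximate KKT points. Second, our instances need very large $k$, so they say nothing about the problem sizes tested in~\cite{JG}. The dependence on $k$ is open. Third, the switches use the nonconvexity of $f$, and convex losses may admit a smaller exponent.

\end{document}
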